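# Estimating Markov Chains from Aggregate Data with Rogue Individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of estimating a Markov chain from population counts when a few members of the population do not follow the chain. There are $N$ honest individuals and $m$ rogue individuals who move arbitrarily, and only the number of individuals in each state is recorded, for $T$ time steps. We ask how many rogues it takes to make one chain look like another with the same stationary distribution. For $1\ll\log T\ll N$ there is a sharp threshold at $h\sqrt{2N\log T}$, where $h$ is an explicit distance between the chains. We also show that, for all $N$, $T$ and $m$, the minimax squared error has order $\min\{1,\,1/T+m^2/(NL)\}$, where $L=\min\{N,\log(e+Tm^2/N)\}$. In particular, a single rogue rules out consistency. The method of moments does not attain this rate, but a closed-form estimator based on exponential moments does. The same formula, with $m=1/\varepsilon$, gives the optimal error when whole trajectories must be protected by $\varepsilon$-differential privacy.

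## 1 Introduction

Counts of a moving population are often available when individual trajectories are not. Models of migration, mobility and credit ratings are fitted to such counts on the assumption that every individual independently follows one Markov chain. A real population may also contain a coordinated group, such as a fleet of vehicles or a set of automated accounts. After aggregation, its members cannot be found and removed.

We study three questions about this situation. How large must such a group be to disguise the transition matrix of everyone else? How accurately can that matrix be estimated when the group is smaller? And how accurately can it be estimated if the output must be insensitive to any one trajectory, as differential privacy requires?

Earlier work falls into two settings. In the first, the data are aggregated and every individual follows the model. Conditional least squares is then consistent for exact counts (Miller, 1952; van der Plas, 1983). Bernstein and Sheldon (2016) gave a method of moments estimator that stays consistent under noise that is independent across time steps, including the noise used to privatize single snapshots. Their experiments show an error of order $1/T$ that hardly depends on $N$. Bounds on the information in two unmatched snapshots, uniform in $N$, appear in work on the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). None of these results covers noise that reacts to the population at other times.

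In the second setting, trajectories are observed. Leskelä and Dreveton (2025) bound the error of the empirical transition matrix when some trajectories are corrupted. Gupta, Guzmán and Ullah (2026) study private estimation. For a fixed class of chains and large enough $N$ and $T$, protecting whole trajectories adds $1/(\varepsilon^2N^2T)$ to their squared error, up to logarithms. Both papers use individual transitions, which aggregation removes.

Our main contributions are a sharp threshold for disguising a chain (Theorem 2) and matching upper and lower bounds for robust and private estimation (Theorem 1). To our knowledge, these are the first results of either kind for aggregate Markov chains. They show that the population size, which matters little for clean data, controls robustness. About $\sqrt N$ rogues can rewrite the typical fluctuations of the counts. However, a long record contains rare fluctuations of size $\sqrt{N\log T}$, which are harder to rewrite, and an optimal estimator learns from those.

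Several of our tools have precedents. Empirical generating functions are used for count time series by Hudecová, Hušková and Meintanis (2015). Evaluating an empirical transform at a growing argument to suppress contamination is an idea from null distribution estimation (Cai and Jin, 2010), where Kotekal and Gao (2024) found a logarithmic gain of the same form as ours. Our lower bound uses a discrete, one-dimensional analogue of a transport inequality of Khudiakova, Maas and Pedrotti (2024). It also uses the coupling approach to private lower bounds (Acharya, Sun and Zhang, 2021).

Section 2 defines the problem, Section 3 develops the estimator, and Section 4 proves the two theorems. The appendix proves three supporting propositions.

## 2 Model and Problem Statement

Let $P$ be an irreducible, aperiodic transition matrix on $\{1,\dots,S\}$, with $S\ge2$ and stationary distribution $\pi$. Write $\mu(i,j)=\pi(i)P(i,j)$ for its pairwise marginals. Each of $N\ge1$ honest individuals follows an independent stationary copy $x_1,\dots,x_T$ of the chain, where $T\ge2$. Let $n_t(i)$ be the number of them in state $i$ at time $t$.

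**Rogues.** We observe
$$\mathbf y_t=\mathbf n_t+\mathbf r_t,\qquad t=1,\dots,T,$$
where $\mathbf r_t$ is a vector of nonnegative integers with sum $m$. A *strategy* is any conditional distribution of the sequence $\mathbf r$ given the sequence $\mathbf n$, and it may depend on $P$. The numbers $N$ and $m$ are known. For a sequence of vectors, define
$$\|\mathbf v\|=\max_t\ \tfrac12\sum_i|v_t(i)|.$$

**Proposition 1.** *Suppose the honest count sequences $\mathbf n,\mathbf n'$ of two chains can be coupled so that $\Pr(\|\mathbf n-\mathbf n'\|>m)\le p$. Then there are strategies under which the two observed sequences are within $p$ in total variation.*

*Proof.* When $\|\mathbf n-\mathbf n'\|\le m$, start with $\mathbf r_t=(\mathbf n'_t-\mathbf n_t)_+$ and $\mathbf r'_t=(\mathbf n_t-\mathbf n'_t)_+$. These vectors have the same sum, which is at most $m$. Put the remaining rogues in state 1, so that $\mathbf y=\mathbf y'$. On the complementary event, put all rogues in state 1. The conditional laws of $\mathbf r$ given $\mathbf n$ and of $\mathbf r'$ given $\mathbf n'$ are the required strategies. ∎

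**Privacy.** In the private problem there are no rogues, and a curator holds $\mathbf n$. Two count sequences arise from populations differing in at most one trajectory exactly when $\|\mathbf n-\mathbf n'\|\le1$. An estimator is *$(\varepsilon,\delta)$-private* if
$$\Pr(\hat P\in A\mid\mathbf n)\le e^\varepsilon\Pr(\hat P\in A\mid\mathbf n')+\delta$$
for all such pairs and all measurable $A$ (Dwork and Roth, 2014).

**Mixing.** Let $\rho_k$ be the largest correlation between a function of $x_1$ and a function of $x_{1+k}$. It decays geometrically in $k$. Fix $0<a\le1/(2S)$ and $\tau\ge2$, and let $\mathcal P$ be the class of chains with $\min_i\pi(i)\ge a$ and $\sum_{k\ge0}\rho_k\le\tau$.

The joint chain of $N$ independent individuals has the same maximal correlations $\rho_k$ (Witsenhausen, 1975). Let $Z_t$ be a fixed function of $(\mathbf n_t,\dots,\mathbf n_{t+\ell-1})$. By the Markov property, $|\mathrm{Corr}(Z_t,Z_{t+k})|\le\rho_{k-\ell+1}$ for $k\ge\ell$. Hence, for every $N$ and $T'$,
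$$\mathrm{Var}\Big(\sum_{t=1}^{T'}Z_t\Big)\le2(\ell+\tau)\,T'\,\mathrm{Var}(Z_1).\tag{1}$$

## 3 Method of Exponential Moments

**Example: Bias of the Method of Moments.** Take two states, $P(i,j)=1/2$, $N$ odd and $1\le m\le N$. Let all rogues move at time $t+1$ to the state that held the honest majority at time $t$. Then
$$\mathrm{Cov}\big(y_t(1),y_{t+1}(1)\big)=\tfrac m2\,\mathbb E\,|n_t(1)-N/2|.$$
The estimator of Bernstein and Sheldon, run with population size $N+m$, therefore satisfies
$$\hat P(1,1)\to\frac12+\frac{m\,\mathbb E|n_1(1)-N/2|}{N+m}\qquad\text{as }T\to\infty.$$
Its limiting squared bias has order $m^2/N$. We will see that the optimal error in this limit has order $m^2/N^2$.

### 3.1 Generating Functions

We use the index 0 to mean that no state is selected, so $n_t(0)=y_t(0)=\pi(0)=\mu(i,0)=\mu(0,j)=0$. For $s\in(0,1]$ and $i,j\in\{0,\dots,S\}$, define
$$G_{ij}=1+s\pi(i)+s\pi(j)+s^2\mu(i,j),$$
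$$U_{ij}(\mathbf y)=\log\Big(\frac1{T-1}\sum_{t=1}^{T-1}(1+s)^{y_t(i)+y_{t+1}(j)}\Big).$$

**Proposition 2.** *The following hold.*

1. $\mathbb E\,(1+s)^{n_t(i)+n_{t+1}(j)}=G_{ij}^N$.
2. $\pi(i)=(G_{i0}-1)/s$ and $\mu(i,j)=(G_{ij}-G_{i0}-G_{0j}+1)/s^2$.
3. *If $|y_t(i)-n_t(i)|\le m$ for all $t$ and $i$, then $|U_{ij}(\mathbf y)-U_{ij}(\mathbf n)|\le2sm$.*

*Proof.* Each individual contributes an independent factor $(1+s[x_t=i])(1+s[x_{t+1}=j])$, where brackets denote indicators. This factor has mean $G_{ij}$, which gives the first claim. The second is immediate. For the third, every summand in $U_{ij}$ changes by a factor between $e^{-2sm}$ and $e^{2sm}$. ∎

The signal $\mu(i,j)$ enters at order $s^2$, whereas the rogues enter at order $s$. We therefore want $s$ to be as large as sampling error allows. The next proposition, proved in Appendix A.1, bounds that error.

**Proposition 3.** *For $P\in\mathcal P$,*
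$$\mathbb E\big(U_{ij}(\mathbf n)-N\log G_{ij}\big)^2\le C\,e^{3Ns^2}/T,$$
*where $C$ depends only on $\tau$.*

### 3.2 Putting It Together: Robust and Private Estimation

For real $m\ge0$, define
$$L(m)=\min\Big\{N,\ \log\Big(e+\frac{Tm^2}N\Big)\Big\},\qquad R(m)=\min\Big\{1,\ \frac1T+\frac{m^2}{N\,L(m)}\Big\}.$$

> **Algorithm 1: Method of Exponential Moments**
>
> **Input:** $\mathbf y$, $N$ and $m$. For the private version, take $\mathbf y=\mathbf n$ and $m=1/\varepsilon$.
>
> 1. Set $s=\sqrt{L(m)/(3N)}$ and compute $\hat U_{ij}=U_{ij}(\mathbf y)$.
> 2. In the private version, add independent Laplace noise of scale $2s(S+1)^2/\varepsilon$ to each $\hat U_{ij}$.
> 3. Let $\hat G_{ij}$ be $\exp(\hat U_{ij}/N)$, clipped to $[1,4]$.
> 4. Compute $\hat\pi$ and $\hat\mu$ from $\hat G$ by Proposition 2(2).
> 5. Output $\hat P(i,j)=\hat\mu(i,j)/\hat\pi(i)$, clipped to $[0,1]$. Use 0 if $\hat\pi(i)=0$.

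Projecting the rows onto the simplex gives a transition matrix and does not increase the Frobenius error. If we instead let $s\to0$ in the non-private version, $\hat\mu$ tends to $\hat\pi\hat\pi^\top$ plus $1/N$ times the empirical lag-one covariance, apart from end effects. The ordinary method of moments is thus the endpoint $s=0$ of this family.

## 4 Theoretical Analysis

### 4.1 Minimax Rates

**Theorem 1.** *There are constants $c,C>0$, depending only on $S,a,\tau$, such that the following hold for all $N\ge1$ and $T\ge2$.*

*(i) For every integer $m\ge0$,*
$$c\,R(m)\le\inf_{\hat P}\ \sup_{P\in\mathcal P,\ \text{strategies}}\mathbb E\|\hat P-P\|_F^2\le C\,R(m).$$

*(ii) For $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/10$,*
$$c\,R(1/\varepsilon)\le\inf_{(\varepsilon,\delta)\text{-private }\hat P}\ \sup_{P\in\mathcal P}\mathbb E\|\hat P-P\|_F^2\le C\,R(1/\varepsilon).$$

*Algorithm 1 attains both upper bounds.*

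For $1\le m\le\sqrt N$, the error falls as $1/T$ until $T\approx N/m^2$. It then falls logarithmically, and settles at order $m^2/N^2$ once $\log T$ has order $N$. So one rogue prevents consistency. By contrast, if trajectories were visible, the entrywise median of the individual estimates would be consistent for any $m<N$. Similarly, for $T$ polynomial in $N$, privacy costs $1/(\varepsilon^2N)$ up to a logarithm, compared with $1/(\varepsilon^2N^2T)$ when the curator holds trajectories.

The lower bounds use the following chains. Put $\pi(1)=1/2$ and $\pi(j)=1/(2S-2)$ for $j>1$. Put $\chi(1)=1$ and $\chi(j)=-1$ for $j>1$. Define
$$P_\theta(i,j)=\pi(j)\big(1+\theta\chi(i)\chi(j)\big).$$
Here $\rho_k=\theta^k$, so $P_\theta\in\mathcal P$ for $0\le\theta\le1/2$. The next proposition is proved in Appendix A.2.

**Proposition 4.** *Let $m\ge0$ be an integer, and let*
$$\theta=\frac1{120}\max\Big\{\frac1{\sqrt T},\ \min\Big(1,\frac m{\sqrt{NL(m)}}\Big)\Big\}.$$
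*The count sequences of $P_\theta$ and $P_0$ can be coupled so that $\Pr(\|\mathbf n-\mathbf n'\|>m)\le1/10$.*

*Proof of Theorem 1.* We begin with the upper bounds. By Proposition 2(3), the array $(U_{ij})$ has $\ell_1$ sensitivity at most $2s(S+1)^2$. The private version is therefore $(\varepsilon,0)$-private by the Laplace mechanism. In both versions,
$$\mathbb E(\hat U_{ij}-U_{ij}(\mathbf n))^2\le Cs^2m^2.$$

Write $L=L(m)=3Ns^2$. The map in step 3 is $(4/N)$-Lipschitz, and $G_{ij}\in[1,4]$. Proposition 3 thus gives
$$\mathbb E(\hat G_{ij}-G_{ij})^2\le\frac C{N^2}\Big(\frac{e^L}T+s^2m^2\Big).$$
Dividing by $s^4$ shows that each entry of $\hat\mu$ and $\hat\pi$ has mean squared error at most
$$C\Big(\frac{e^L}{TL^2}+\frac{m^2}{NL}\Big)\le C'\Big(\frac1T+\frac{m^2}{NL}\Big).$$
The last step uses $e^L\le e+Tm^2/N$ and $L\ge1$. Considering separately $\hat\pi(i)\ge\pi(i)/2$ and $\hat\pi(i)<\pi(i)/2$, we find
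$$|\hat P(i,j)-P(i,j)|\le\frac2a\big(|\hat\mu(i,j)-\mu(i,j)|+|\hat\pi(i)-\pi(i)|\big).$$
The left side is also at most 1. This proves both upper bounds.

For the lower bounds, take $\theta$ from Proposition 4, using $m=\lfloor1/\varepsilon\rfloor$ in case (ii). Let $A$ be the event $\hat P(1,1)>1/2+\theta/4$. In case (i), Proposition 1 supplies strategies with $\Pr_\theta(A)\le\Pr_0(A)+1/10$.

In case (ii), two count sequences at distance at most $m$ are joined by $m$ steps of length at most 1. Indeed, each step can move one unit from a state in excess to a state in deficit, at every time where the sequences still differ. Applying privacy along these steps gives
$$\Pr(A\mid\mathbf n)\le e^{m\varepsilon}\big(\Pr(A\mid\mathbf n')+m\delta\big)\le e\Pr(A\mid\mathbf n')+e/10.$$

In both cases, then, $\Pr_\theta(A)\le e\Pr_0(A)+(e+1)/10$. Hence $\Pr_\theta(A^c)\ge1/7$ or $\Pr_0(A)\ge1/7$. Since $P_\theta(1,1)=(1+\theta)/2$, the worst-case risk is at least $\theta^2/112\ge cR(m)$. Finally, $R(\lfloor1/\varepsilon\rfloor)\ge R(1/\varepsilon)/4$. ∎

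The upper bound in (i) uses only $|y_t(i)-n_t(i)|\le m$. It therefore also covers rounding, suppression of small counts, and any other bounded error, however dependent.

### 4.2 A Sharp Threshold

We now fix two distinct irreducible, aperiodic chains $P$ and $Q$. If their stationary distributions differ, one snapshot distinguishes them whenever $m=o(N)$. We therefore assume that they share a stationary distribution $\pi$.

For real functions $f=(f_1,\dots,f_\ell)$ on the states, let $\sigma_P(f)$ be the standard deviation of $\sum_uf_u(x_u)$ for one stationary individual following $P$. Define
$$h(P,Q)=\sup\Big\{|\sigma_P(f)-\sigma_Q(f)|\ :\ \ell\ge1,\ \sum_{u=1}^\ell(\max f_u-\min f_u)\le1\Big\}.$$

**Theorem 2.** *Let $N,T\to\infty$ with $\log T=o(N)$, and suppose that $m/\sqrt{2N\log T}\to\kappa$.*

*(i) If $\kappa<h(P,Q)$, there is a test of $P$ against $Q$ whose error probabilities tend to zero, uniformly over strategies.*

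*(ii) If $\kappa>h(P,Q)$, there are strategies under $P$ and under $Q$ for which the total variation distance between the observed sequences tends to zero.*

Part (ii) requires a coupling that keeps the two count sequences close at all $T$ times. We build it from the following result, which handles a window of fixed length and is proved in Appendix A.3.

**Proposition 5.** *Let $\xi,\xi'$ be centered random vectors taking finitely many values in a finite-dimensional normed space. Suppose that the standard deviations of $f(\xi)$ and $f(\xi')$ differ by at most $h$ for every linear functional $f$ of norm at most 1. Let $X$ and $X'$ be $n^{-1/2}$ times sums of $n$ independent copies of $\xi$ and $\xi'$, respectively.*

*For each $g>h$ there are $c,C>0$ such that, for all large $n$, some coupling of $X,X'$ and some event $\mathcal G$ satisfy*
$$\Pr(\mathcal G^c)\le2e^{-cn},\qquad\mathbb E\exp\Big(\frac{\|X-X'\|^2\,\mathbf 1_{\mathcal G}}{2g^2}\Big)\le C.$$

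*Proof of Theorem 2.* Write $B=\sqrt{2N\log T}$, so that $B=o(N)$.

**Part (i).** Exchanging $P$ and $Q$ if necessary, choose an admissible $f$ and $\eta>0$ with $\sigma_P(f)-\sigma_Q(f)>\kappa+3\eta$. Shift each $f_u$ to have minimum zero, and let
$$F_t(\mathbf y)=\sum_{u=1}^\ell\langle f_u,\ \mathbf y_{t+u-1}-N\pi\rangle.$$
Every strategy gives $F_t(\mathbf n)\le F_t(\mathbf y)\le F_t(\mathbf n)+m$. Also, $F_t(\mathbf n)$ is a sum of $N$ independent, identically distributed centered variables bounded by 1. The test chooses $P$ when $\max_tF_t(\mathbf y)\ge(\sigma_P(f)-\eta)B$.

Under $Q$, Bernstein's inequality gives $\Pr\big(F_t(\mathbf n)\ge(\sigma_Q(f)+\eta)B\big)=o(1/T)$. By a union bound, the test chooses $Q$ with probability tending to one.

Under $P$, the moderate deviation principle (stated in Appendix A.3) gives
$$p:=\Pr\big(F_t(\mathbf n)\ge(\sigma_P(f)-\eta)B\big)=T^{-(1-\eta/\sigma_P(f))^2+o(1)}.$$
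The number of times at which this event occurs has mean $(T-\ell+1)p\to\infty$. Its variance is $O(Tp)$ by (1). By Chebyshev's inequality it is positive with probability tending to one, and then the test chooses $P$.

**Part (ii).** Fix $h(P,Q)<g<g'<\kappa$ and a large integer $\ell$. Divide each population into $\ell$ groups of $n=\lfloor N/\ell\rfloor$ individuals. Those left over change the distance between the counts by at most $\ell$, so we omit them.

For group $j$, cut time into blocks of length $\ell$ that begin at the times congruent to $j$ modulo $\ell$. A *refreshed* individual follows an independent stationary copy of its chain on each block of its group. Let $\tilde{\mathbf n}$ and $\tilde{\mathbf n}'$ be the counts of refreshed populations for $P$ and $Q$. Because the blocks are staggered, only one group is refreshed at each time.

*Step 1: refreshing changes the counts little.* Couple an ordinary individual $x$ with a refreshed individual $\tilde x$, starting from $x_1=\tilde x_1$. At the start of each new block, draw $\tilde x_t$ independently from $\pi$. Within a block, move the two independently until they meet, and together afterwards.

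Some power of $P$ is positive, so the probability that they disagree $u$ steps into a block is at most $C_0\gamma^u$, for some $\gamma<1$. At any time, the groups occupy each position $u=0,\dots,\ell-1$ once. Hence $n_t(i)-\tilde n_t(i)$ is a sum of independent centered variables in $[-1,1]$, with total variance at most $C_0N/((1-\gamma)\ell)$. Bernstein's inequality and a union bound give
$$\|\mathbf n-\tilde{\mathbf n}\|\le C_1\big(B/\sqrt\ell+\log T\big)\tag{2}$$
with probability tending to one, where $C_1$ does not depend on $\ell$. The same holds for $Q$, after enlarging $C_1$.

*Step 2: coupling the refreshed populations.* Consider the space of sequences of $\ell$ zero-sum vectors in $\mathbb R^S$, with the norm $\|\cdot\|$. Its dual norm is $\sum_u(\max f_u-\min f_u)$. Proposition 5 therefore applies, with $h=h(P,Q)$, to $\xi=(\mathbf e_{x_u}-\pi)_{u\le\ell}$ under $P$ and its analogue under $Q$.

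Use that coupling independently for every group and every block. This gives $\tilde{\mathbf n}$ and $\tilde{\mathbf n}'$ their correct laws. The events $\mathcal G$ all occur except with probability at most $2\ell Te^{-cn}$, which tends to zero because $\log T=o(N)$.

Let $D_{j,t}$ be the value of $\|X-X'\|\mathbf 1_{\mathcal G}$ for the block of group $j$ that contains $t$. When all the events $\mathcal G$ occur, the Cauchy–Schwarz inequality gives
$$\|\tilde{\mathbf n}-\tilde{\mathbf n}'\|\le\max_t\sqrt n\sum_jD_{j,t}\le\max_t\Big(N\sum_jD_{j,t}^2\Big)^{1/2}.$$
For fixed $t$, the variables $D_{j,t}$ are independent. Markov's inequality thus gives
$$\Pr\Big(\sum_jD_{j,t}^2>2g'^2\log T\Big)\le C^\ell\,T^{-g'^2/g^2}=o(1/T).$$
So $\|\tilde{\mathbf n}-\tilde{\mathbf n}'\|\le g'B$ with probability tending to one.

*Step 3: combining the couplings.* Join the three couplings along their common marginals $\tilde{\mathbf n}$ and $\tilde{\mathbf n}'$. By (2) and $\log T=o(B)$,
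$$\|\mathbf n-\mathbf n'\|\le\big(g'+2C_1/\sqrt\ell+o(1)\big)B$$
with probability tending to one. Choose $\ell$ so that $g'+2C_1/\sqrt\ell<\kappa$, and apply Proposition 1. ∎

**Size of the Threshold.** We have
$$\tfrac12\max_{i,j}\pi(i)\,|P(i,j)-Q(i,j)|\le h(P,Q)\le\tfrac12.$$
The upper bound holds because a variable with range at most 1 has standard deviation at most $1/2$. For the lower bound, take $f=(\mathbf e_i/2,\mathbf e_j/2)$. The two variances then differ by $\pi(i)|P(i,j)-Q(i,j)|/2$, and the standard deviations sum to at most 1.

Thus, in the regime of Theorem 2, $(1+\eta)\sqrt{(N\log T)/2}$ rogues can confuse any fixed pair of chains with a common stationary distribution, for any $\eta>0$. This constant is the best possible. To see this, take $S=2$ and $f_u=\mathbf e_1/\ell$. The standard deviation under $P_0$ is $1/(2\sqrt\ell)$, and under $P_\theta$ it tends to $1/2$ as $\theta\to1$. Hence $h(P_\theta,P_0)\to1/2$.

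For this pair, variances over windows of length two differ by at most $1/8$, so the standard deviations differ by at most $1/\sqrt8$. Longer windows are therefore needed in the definition of $h$, even though pairwise marginals determine the chains.

**Scope.** Theorem 1 does not optimize the dependence on $S$, $a$ or $\tau$. Theorem 2 does not give the sharp constant when $\log T$ has order $N$, or when rogues cannot see future counts.

## A Extra Proofs

### A.1 Proof of Proposition 3

Put $\lambda=\log(1+s)\le s$ and $b=Ns^2$. Let $V_t$ be $n_t(i)+n_{t+1}(j)$ minus its mean. It is a sum of $N$ independent centered variables, each with range at most 2. Hence $\mathrm{Var}(V_t)\le N$, and Hoeffding's lemma gives
$$1\le\mathbb Ee^{\lambda V_t}\le e^{b/2},\qquad\mathbb Ee^{2\lambda V_t}\le e^{2b}.$$

Let $W$ and $\bar V$ be the time averages of $e^{\lambda V_t}/\mathbb Ee^{\lambda V_t}$ and $V_t$. Then $\mathbb EW=1$, and the quantity to be bounded is $\mathbb E\log^2W$. By (1),
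$$\mathrm{Var}(W)\le Ce^{2b}/T,\qquad\mathbb E(\lambda\bar V)^2\le Cb/T.$$

If $W\ge1/2$, then $|\log W|\le2|W-1|$. The event $W<1/2$ has probability at most $4\mathrm{Var}(W)$. On that event, Jensen's inequality gives $0>\log W\ge\lambda\bar V-b/2$. Therefore
$$\mathbb E\log^2W\le(4+2b^2)\mathrm{Var}(W)+2\mathbb E(\lambda\bar V)^2\le C'e^{3b}/T.\qquad∎$$

### A.2 Proof of Proposition 4

It suffices to couple the counts in state 1. Given those counts, under either chain, the remaining individuals are placed uniformly in $\{2,\dots,S\}$, independently across individuals and times. Using the same list of placements for both populations at each time gives $\|\mathbf n-\mathbf n'\|=\max_t|n_t(1)-n'_t(1)|$.

Let $\nu=\mathrm{Bin}(N,1/2)$, $p=(1+\theta)/2$ and $q=1-p$. Under $P_0$, the counts in state 1 are independent with law $\nu$. Under $P_\theta$, they form a stationary chain with marginal $\nu$ and kernel
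$$K(k,\cdot)=\mathrm{Bin}(k,p)*\mathrm{Bin}(N-k,q).$$

**The likelihood ratio.** Put $\Lambda(k,j)=K(k,j)/\nu(j)$. For any $z\in\{\pm1\}^N$ with $k$ positive entries, let
$$\phi_d(k)=\binom Nd^{-1/2}\sum_{|A|=d}\ \prod_{i\in A}z_i.$$
Expanding $\prod_i(1+\theta z_iz'_i)$ and averaging over all $z'$ with $j$ positive entries gives the Krawtchouk expansion
$$\Lambda(k,j)=\sum_{d=0}^N\theta^d\phi_d(k)\phi_d(j).$$
Bonami's (1970) inequality states that $\|\phi\|_4\le3^{d/2}\|\phi\|_2$ for a polynomial of degree $d$ in independent uniform signs. Since $\|\phi_d\|_2=1$, we obtain
$$\|\Lambda-1\|_{L^4(\nu\otimes\nu)}\le\sum_{d\ge1}(3\theta)^d\le6\theta.\tag{3}$$

Suppose first that $\theta=1/(120\sqrt T)$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence between the two sequences is at most $36T\theta^2=1/400$. By Pinsker's inequality, a maximal coupling makes them equal with probability at least $9/10$.

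If $m\ge N$, every coupling works. We may therefore assume that $1\le m<N$ and $\theta\le m/(120w)$, where $L=L(m)$ and $w=\sqrt{NL}$.

**A truncated kernel.** Let $I=\{k\in\{0,\dots,N\}:|k-N/2|\le w\}$. Hoeffding's inequality gives $\nu(I^c)\le2e^{-2L}<1/2$. Define
$$\tilde K(k,j)=\begin{cases}\nu(I)\,K(k,j)/K(k,I)&\text{if }k,j\in I,\\ \nu(j)&\text{otherwise.}\end{cases}$$
We show that the $\tilde K$-chain started from $\nu$ is close in total variation to the $K$-chain. We then couple it to stay within $m$ of an independent sequence.

For $k\in I$, direct calculation and the Cauchy–Schwarz inequality give
$$\begin{aligned}\chi^2\big(K(k,\cdot)\,\|\,\tilde K(k,\cdot)\big)&=\sum_{j\notin I}\nu(j)(\Lambda(k,j)-1)^2+\frac{(K(k,I^c)-\nu(I^c))^2}{\nu(I)}\\&\le2\sum_{j\notin I}\nu(j)(\Lambda(k,j)-1)^2.\end{aligned}$$
For $k\notin I$, this divergence equals $\sum_j\nu(j)(\Lambda(k,j)-1)^2$. By the chain rule, Cauchy–Schwarz and (3), the KL divergence of the $K$-chain from the $\tilde K$-chain is at most
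$$2T\,\mathbb E_{\nu\otimes\nu}\big[(\Lambda-1)^2\,\mathbf 1_{(I\times I)^c}\big]\le144\,T\theta^2e^{-L}.$$
If $L=N$, then $I^c$ is empty and the divergence is zero. Otherwise $e^{-L}\le N/(Tm^2)$, and the bound is at most $1/100$. In either case the total variation distance is at most $1/10$.

**Ratios of successive probabilities.** Fix $k\in I$ and $j,j+1\in I$. Write
$$\frac{K(k,j+1)}{K(k,j)}=\omega\,H(j),\qquad H(j)=\frac{\nu(j+1)}{\nu(j)}=\frac{N-j}{j+1}.$$
We claim that
$$|\omega-1|\le\frac m{2N}.\tag{4}$$

Let $Y=Y_1+Y_2$, where $Y_1\sim\mathrm{Bin}(k,p)$ and $Y_2\sim\mathrm{Bin}(N-k,q)$ are independent. Put $\psi(j)=\mathbb E[k-Y_1\mid Y=j]$. Summing over the ways of changing one failure into a success gives
$$(j+1)\Pr(Y=j+1)=\Pr(Y=j)\Big(\frac pq\,\psi(j)+\frac qp\big(N-j-\psi(j)\big)\Big).$$
With $\beta=\psi(j)/(N-j)\in[0,1]$, this becomes
$$\omega-1=\Big(\frac pq-\frac qp\Big)(\beta-q),\qquad\text{where}\quad\frac pq-\frac qp=\frac{4\theta}{1-\theta^2}\le5\theta.$$
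It therefore suffices to show that $|\beta-q|\le12w/N$. This is immediate if $w\ge N/4$, so assume $w<N/4$.

Binomial distributions are log-concave. The conditional law of each $Y_i$ given $Y=j$ therefore has a monotone likelihood ratio in $j$, as in Efron (1965). The two conditional means are nondecreasing and sum to $j$, so $\psi$ is 1-Lipschitz. We also have $\mathbb E\psi(Y)=kq$, $\mathbb EY=N/2+\theta(k-N/2)$ and $\mathrm{Var}(Y)\le N/4$. Hence
$$|\psi(j)-kq|\le\mathbb E|j-Y|\le(1+\theta)w+\sqrt N/2\le2w.$$
Moreover, $|kq-(N-j)q|\le w$ and $N-j\ge N/4$. Thus $|\beta-q|\le12w/N$, which proves (4).

**The coupling.** For $k\in I$, let $\alpha$ and $\gamma$ be $K(k,\cdot)$ and $\nu$ conditioned on $I$. By (4),
$$(1+m/N)^{-1}\le\omega\le1+m/N.$$
Also, $H(j-m)\ge(1+m/N)H(j)$ whenever $m\le j<N$. It follows that $\alpha(j)/\gamma(j-m)$ is nonincreasing and $\alpha(j)/\gamma(j+m)$ is nondecreasing. Here each ratio is taken on the union of the two supports, with the values 0 and $\infty$ allowed.

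Likelihood ratio order implies stochastic order. So $\alpha$ lies stochastically between the shifts of $\gamma$ by $-m$ and $m$, and the quantile coupling of $\alpha$ and $\gamma$ moves no point by more than $m$. Outside $I$, the measures $\tilde K(k,\cdot)$ and $\nu$ agree, and for $k\notin I$ they agree everywhere. Thus every row of $\tilde K$ can be coupled with $\nu$ at distance at most $m$.

Start two sequences at a common draw from $\nu$ and apply these row couplings successively. The first sequence is the $\tilde K$-chain. Each term of the second has law $\nu$ given the joint past, so its terms are independent. The two sequences always differ by at most $m$. Joining this construction to a maximal coupling of the $K$-chain and the $\tilde K$-chain completes the proof. ∎

### A.3 Proof of Proposition 5

Let $E$ be the centered, possibly degenerate ellipsoid whose support function at $f$ is the standard deviation of $f(\xi)$. Define $E'$ in the same way from $\xi'$. The hypothesis on support functions says that $E$ and $E'$ are within Hausdorff distance $h$. Let $|\cdot|_E$ be the norm on the span of $E$ with unit ball $E$, and note that $X$ takes values in this span. Let $M$ bound $\|\cdot\|$ on $E\cup E'$. Choose $\eta\in(0,1)$ so small that
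$$g_0:=h+(M+1)\eta\quad\text{satisfies}\quad g_0^2<(1-\eta)g^2.$$

**Moderate deviations.** We use the following form of the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1, applied in the span of $E$). If $u\to\infty$ and $u/\sqrt n\to0$, then $X/u$ satisfies a large deviation principle with speed $u^2$ and rate function $|x|_E^2/2$. The same holds for $X'$ and $E'$.

Consequently, there are $u_0,c_0>0$ such that, whenever $u_0\le u\le c_0\sqrt n$ and $z\in(1-\eta)E'$,
$$\Pr(|X|_E\ge u)\le e^{-(1-\eta)u^2/2}\le\Pr(\|X'-uz\|\le\eta u),\tag{5}$$
and likewise with the roles of $X$ and $X'$ exchanged. Indeed, the event on the left has rate at least $1/2$. The event on the right contains the event that $X'/u$ is within $\eta/2$ of a point of a fixed finite $\eta/2$-net of $(1-\eta)E'$. Each of these finitely many events has rate at most $(1-\eta)^2/2$. If no such $u_0,c_0$ existed, (5) would fail along a sequence with $u\to\infty$ and $u/\sqrt n\to0$, contradicting the principle.

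Suppose that $u=|x|_E$ lies in $[u_0,c_0\sqrt n]$. Choose $z'\in E'$ with $\|x/u-z'\|\le h$, and apply (5) with $z=(1-\eta)z'$. This gives
$$\Pr\big(|X|_E\ge|x|_E\big)\le\Pr\big(\|X'-x\|\le g_0|x|_E\big).\tag{6}$$

**Matching.** Take $n$ large enough that $c_0\sqrt n\ge u_0$. For possible values $x$ of $X$ and $x'$ of $X'$, put $J=\max(|x|_E,|x'|_{E'})$. Call the pair *allowed* if
$$J<u_0,\qquad\text{or}\qquad J>c_0\sqrt n,\qquad\text{or}\qquad\|x-x'\|\le g_0J.$$
For a set $A$ of values of either variable, let $\Gamma(A)$ be its set of allowed partners. By the weighted marriage theorem (Strassen, 1965), a coupling supported on allowed pairs exists if
$$\Pr(X\in A)\le\Pr(X'\in\Gamma(A))\quad\text{for every set }A\text{ of values of }X.\tag{7}$$

Let $A$ be nonempty, and let $x$ minimize $|x|_E$ over $A$. If $|x|_E>c_0\sqrt n$, every value of $X'$ is a partner of $x$. If $u_0\le|x|_E\le c_0\sqrt n$, then (7) follows from (6). By symmetry, the analogue of (7) holds for every set of values of $X'$ on which $|x'|_{E'}\ge u_0$.

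It remains to consider $|x|_E<u_0$. Let $A'$ be the set of values of $X'$ outside $\Gamma(A)$. Every $x'\in A'$ has $|x'|_{E'}\ge u_0$, and $\Gamma(A')$ is disjoint from $A$. Hence
$$\Pr(X'\in A')\le\Pr(X\in\Gamma(A'))\le1-\Pr(X\in A),$$
which is (7).

**Tails.** Take a coupling supported on allowed pairs, and let $\mathcal G=\{J\le c_0\sqrt n\}$. By (5),
$$\Pr(J\ge u)\le2e^{-(1-\eta)u^2/2}\qquad\text{for }u_0\le u\le c_0\sqrt n.$$
This gives $\Pr(\mathcal G^c)\le2e^{-cn}$ with $c=(1-\eta)c_0^2/2$. On $\mathcal G$ we have $\|X-X'\|\le\max(2Mu_0,\,g_0J)$. Since $g_0^2/g^2<1-\eta$, integrating the tail bound shows that the required exponential moment is bounded uniformly in $n$. ∎
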